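# The Unit Stop Number Problem: a Degree Dichotomy, and Near-Optimality of the Ratio √C under Randomized Almost-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Unit Stop Number Problem asks for an assignment of ride requests along a circuit to vehicles of capacity $C$ that minimizes the total number of stops. In its intersection variant, all requests cross a common point of the circuit. Baïou, Colares, and Kerivin proved that this variant is NP-hard on planar bipartite graphs for $C=3$ and for every fixed $C\ge5$, and conjectured the same for $C=4$. We strengthen their result in two directions. First, we prove NP-hardness for every fixed $C\ge3$ on planar bipartite graphs of maximum degree 3 and arbitrarily large girth. This proves the conjecture and classifies the problem by capacity and maximum degree. Second, we determine the approximability, up to a factor $(\log C)^{o(1)}$, when $C$ is part of the input, assuming the randomized Almost-Exponential Time Hypothesis. A trivial algorithm has ratio $8\sqrt C$. Under the hypothesis, no polynomial-time algorithm has ratio $\sqrt C/(\log C)^{\varepsilon}$ for any fixed $\varepsilon>0$, even on simple bipartite graphs. The same lower bound holds for the SONET edge-partition problem.

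*Keywords:* Combinatorial optimization, dial-a-ride, edge partitioning, computational complexity, hardness of approximation

## 1. Introduction

Consider a fleet of identical autonomous shuttles that run in one direction around a circuit. A shuttle stops at a station only if one of its passengers boards or leaves there. Every stop costs time and energy, so the operator wants to group passengers who use the same stations. Pimenta et al. (2017) modeled this task as the minimization of the total number of stops.

The simplest policy lets two passengers share a vehicle only if they have the same origin and the same destination. It loses a factor $O(\sqrt C)$, where $C$ is the capacity. Our main result is that, assuming 3SAT requires almost exponential randomized time, no polynomial-time algorithm has a substantially better worst-case guarantee.

### 1.1. The Unit Stop Number Problem

Let $V=\{1,\dots,n\}$ be the stations, in the order of the circuit, and let $E$ be a set of $m$ demands. Demand $e$ has a pick-up station $o_e$ and a drop-off station $d_e>o_e$. We regard $G=(V,E)$ as a multigraph, and write $V(F)$ for the set of endnodes of $F\subseteq E$. One vehicle can serve $F$ if, for each station $v$, at most $C$ demands $e\in F$ satisfy $o_e\le v<d_e$. The *Unit Stop Number Problem* (USNP) asks for a partition of $E$ into any number of such sets $E_1,E_2,\dots$ that minimizes $\sum_i|V(E_i)|$.

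In *Intersection-USNP* (I-USNP), some station $v$ satisfies $o_e\le v<d_e$ for all $e\in E$. Then $G$ is bipartite, and a vehicle can serve $F$ exactly when $|F|\le C$. Conversely, any bipartite graph becomes an instance of I-USNP if one side is numbered before the other. We denote the optimal value by $\operatorname{opt}(G,C)$. It is additive over connected components.

On simple graphs, I-USNP is the bipartite case of the SONET *$k$-Edge-Partitioning Problem* ($k$-EPP), with $k=C$.

### 1.2. Literature review

Baïou et al. (2022) showed that I-USNP is polynomially solvable for $C\le2$. They proved it NP-hard on planar bipartite graphs for $C=3$ and every fixed $C\ge5$ (their Theorems 2 and 3), and left $C=4$ as their Conjecture 1. Their reduction attaches pendant paths to a 3-dimensional matching instance, and an element that lies in three triples gets degree 5. Related reductions for partitions into connected subgraphs go back to Dyer and Frieze (1985). Bulteau et al. (2021) studied decompositions of subcubic graphs into connected pieces with three edges.

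Goldschmidt et al. (2003) proved that $k$-EPP is NP-hard for $k\ge3$ and gave an $O(\sqrt k)$-approximation. For the closely related traffic grooming problem, Flammini et al. (2005) obtained a ratio $O(\log C)$, in time that is polynomial only for fixed $C$. Amini et al. (2009) proved APX-completeness of grooming on rings and paths, and gave an $O(n^{1/3}\log^2n)$-approximation for arbitrary capacity. We know of no published lower bound for I-USNP or $k$-EPP that grows polynomially with the capacity.

Finding a single good vehicle is a dense subgraph problem. Manurangsi (2026) ruled out the ratio $2^{(\log n)^{1-\varepsilon}}$ for Densest $k$-Subgraph under the Almost-Exponential Time Hypothesis (Almost-ETH). Manurangsi et al. (2020) ruled out the ratio $o(\sqrt k)$ for Smallest $k$-Edge Subgraph under an average-case assumption, the Strongish Planted Clique Hypothesis. Such results do not transfer directly to I-USNP. They hide one dense subgraph, whereas a cheap solution of I-USNP must place almost all edges in dense subgraphs.

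### 1.3. Our contribution

Section 2 treats fixed capacities. We prove that I-USNP is NP-hard for every $C\ge3$ on planar bipartite graphs of maximum degree 3 and arbitrarily large girth (Theorem 1). Unless P = NP, neither the capacity nor the degree can be lowered.

Section 3 treats capacities given in the input, and contains the main result (Theorem 3). Under randomized Almost-ETH, I-USNP on simple bipartite graphs cannot be approximated in polynomial time within $\sqrt C/(\log C)^\varepsilon$, nor within $2^{(\log n)^{1-\varepsilon}}$. Under this hypothesis, the ratio of Goldschmidt et al. is therefore optimal up to a factor $(\log k)^{o(1)}$.

The proof draws on several earlier ideas.

- Nodes labeled by partial assignments, and the counting of labels that fit into a biclique, come from Manurangsi's reduction.
- Chalermsook et al. (2017) applied random subsampling to his graph.
- One side of our graph acts as a threshold gadget, in the spirit of Lin (2015).
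- Feige and Kilian (1998) used zero knowledge to prove hardness of a covering problem. We obtain the property we need from additive secret sharing, as in Ishai et al. (2003), combined with the parity constraints of Tseitin (1968).

We combine these ideas to obtain two properties at once. For unsatisfiable formulas, all small subgraphs have a nearly linear number of edges. For satisfiable formulas, large bicliques cover all edges almost uniformly.

## 2. Complexity analysis

### 2.1. Polynomial cases

Besides the case $C\le2$, the problem is easy when degrees are at most 2.

**Proposition 1.** *I-USNP is solvable in polynomial time if $G$ has maximum degree at most 2.*

*Proof.* We may assume that $G$ is a path or a cycle. If $m\le C$, one vehicle is optimal. Otherwise every nonempty vehicle serves a forest, so it has more stops than demands. At least $m+\lceil m/C\rceil$ stops are then needed, and cutting $G$ into consecutive subpaths attains this bound. ∎

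### 2.2. NP-hardness

Suppose that $G$ has girth greater than $C$. A vehicle serving $f\ge1$ demands makes at least $f+1\ge f(1+1/C)$ stops. Hence

$$\operatorname{opt}(G,C)\le m(1+1/C)\iff E\text{ can be partitioned into trees with }C\text{ edges each}.\tag{1}$$

For long subdivisions, the right-hand side is a condition on residues modulo $C$.

**Lemma 1.** *Let $J$ be a simple graph with all degrees in $\{1,3\}$. Let $G$ be obtained by replacing each edge $e$ of $J$ with a path $P_e$ of length $L_e\ge2C$. Then $E(G)$ can be partitioned into trees with $C$ edges if and only if there are integers $a(v,e)\in\{0,\dots,C-1\}$, one for each node $v$ of $J$ and each edge $e$ at $v$, such that*

$$a(u,e)+a(v,e)\equiv L_e\pmod C\quad\text{for all }e=uv,\qquad\sum_{e\ni v}a(v,e)\in\{0,C\}\quad\text{for all }v.\tag{2}$$

*Proof.* Suppose that (2) holds. At each node $v$ of $J$, take the first $a(v,e)$ edges of each path $P_e$ leaving $v$. They form the empty set or a tree with $C$ edges. The rest of each $P_e$ is a path whose length is a nonnegative multiple of $C$, and we cut it into paths of length $C$.

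Conversely, consider a partition into trees with $C$ edges. Each tree contains at most one node of $J$. Call a tree *central at $v$* if it contains at least two edges incident to $v\in V(J)$. At most one tree is central at $v$, since $v$ has degree at most 3. Let $a(v,e)$ be the number of edges of this tree on $P_e$, or 0 if there is no such tree. Then $a(v,e)\le C-1$ and the second condition of (2) holds. Every noncentral tree lies within a single path $P_e$, which gives the first condition. ∎

An instance of *3-Dimensional Matching* consists of disjoint sets $X,Y,Z$ of size $q$ and a set of triples in $X\times Y\times Z$. The question is whether $q$ of the triples cover all elements. The problem is NP-complete even if every element lies in two or three triples and the incidence graph between elements and triples is planar (Dyer and Frieze, 1986).

**Theorem 1.** *For all fixed integers $C\ge3$ and $g\ge3$, I-USNP with capacity $C$ is NP-hard on simple planar bipartite graphs of maximum degree 3 and girth at least $g$.*

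*Proof.* Take a planar instance as above. Give each element $v$ a weight $j_v$, equal to $1$ on $X$, to $\lfloor(C-1)/2\rfloor$ on $Y$, and to $\lceil(C-1)/2\rceil$ on $Z$. Thus $1\le j_v\le C/2$, and the weights in each triple add up to $C$. Put $\Lambda=2Cg$.

For each element $v$, order the triples containing it. For each such triple $\tau$, create a node $c=c(\tau,v)$ and three paths:

- a path of length $\Lambda+j_v$ from $c$ to $\tau$;
- a path of length $\Lambda-j_v$ from $c$ to a new leaf;
- a path from $c$ to $v$, of length $\Lambda+j_v$ if $\tau$ is the first or second triple of $v$, and of length $\Lambda-j_v$ if it is the third.

If $v$ lies in only two triples, we also join $v$ to a new leaf by a path of length $\Lambda-j_v$.

The resulting graph $G$ arises from the incidence graph by replacing edges with paths of even length and adding pendant paths. It is planar and bipartite, has maximum degree 3, and has girth greater than $\max\{C,g\}$. By (1) and Lemma 1, it suffices to show that (2) is solvable if and only if a 3-dimensional matching exists.

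Suppose that (2) has a solution. The residue at a leaf is 0. Thus the residue at $c=c(\tau,v)$ toward its leaf is $C-j_v$, and the other two residues at $c$ add up to $j_v$. Let $f(\tau,v)\in\{0,\dots,j_v\}$ be the one toward $v$. The residue at $\tau$ toward $c$ is then also $f(\tau,v)$.

The three residues at $\tau$ add up to 0 or $C$. So either they all vanish, or $f(\tau,v)=j_v$ for all $v\in\tau$. In the latter case, call $\tau$ *selected*.

Let $n_v$ be the number of selected triples containing $v$. Adding the residues at $v$ gives

$$0\equiv j_v+j_v-j_v-n_vj_v=j_v(1-n_v)\pmod C.$$

As $0<j_v<C$, we have $n_v\ge1$ for all $v$. For $v\in X$ we have $n_v\equiv1\pmod C$ and $n_v\le3$, so $n_v=1$. Exactly $q$ triples are therefore selected, and they cover all elements.

Conversely, given a matching, put $f(\tau,v)=j_v$ if $\tau$ belongs to it and $f(\tau,v)=0$ otherwise. Give $c(\tau,v)$ the residues $j_v-f(\tau,v)$, $C-j_v$, and $f(\tau,v)$ toward $\tau$, its leaf, and $v$, respectively. Give each leaf the residue 0, and define the other residues by the congruences in (2). The sum at each triple is 0 or $C$. At an element of weight $j$, the residues are $(0,j,C-j)$, $(j,0,C-j)$, or $(j,j,C-2j)$, and their sum is $C$. Hence (2) holds. ∎

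The case $C=4$ proves Conjecture 1 of Baïou et al. (2022). Together with their algorithm for $C\le2$ and Proposition 1, we obtain a complete classification.

**Corollary 1.** *For fixed $C$ and $\Delta$, I-USNP with capacity $C$ on graphs of maximum degree at most $\Delta$ is polynomially solvable if $\min\{C,\Delta\}\le2$. Otherwise it is NP-hard, even on planar graphs.*

## 3. Approximability analysis

From now on, $C$ is part of the input.

### 3.1. A trivial algorithm

The ratio $O(\sqrt C)$ is known for $k$-EPP. The following short argument also covers parallel demands and general USNP.

**Proposition 2.** *Serving each maximal class of $w$ parallel demands with $\lceil w/C\rceil$ vehicles of its own is an $8\sqrt C$-approximation for USNP.*

*Proof.* Charge $2\lceil w/C\rceil/w$ to each demand in a class of size $w$. The total charge is the cost of the algorithm. A vehicle of an optimal solution serves at most $\min\{w,C\}$ demands of this class, and their charge is at most 4.

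It remains to show that a vehicle with $s$ stops meets at most $2s\sqrt C$ classes. Number its stops consecutively, and define the span of a class as the difference between the numbers of its two stations. At most $s\sqrt C$ classes have span at most $\sqrt C$. The capacity constraints bound the sum of the spans by $sC$, so at most $s\sqrt C$ classes have a larger span. ∎

### 3.2. The lower bound

**Hypothesis 1 (randomized Almost-ETH).** *For every $\delta>0$, no randomized algorithm with error probability at most $1/3$ decides 3SAT on formulas with $h$ clauses in time $O(2^{h^{1-\delta}})$.*

Manurangsi (2026) proposed Almost-ETH for deterministic algorithms, and showed that one may count either variables or clauses. As he explains, the recent algorithm refuting ETH and Gap-ETH is consistent with Almost-ETH. We use neither of the refuted hypotheses.

Every simple bipartite graph satisfies $2m/\sqrt C\le\operatorname{opt}(G,C)\le2m$. The following unconditional reduction produces instances near the two ends of this range.

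**Theorem 2.** *Fix a rational $\gamma\in(0,1/30]$. There is a randomized algorithm that, given a 3CNF formula with $h$ clauses, determines an integer $N$ with $h\le N\le h(\log h)^{O(1)}$ and runs in time $2^{O(N^{1-\gamma})}$. It outputs a simple bipartite graph $G$ with $m$ edges, and integers $C$ and $D$ with*

$$\log C=\Theta(N^{1-29\gamma}),\qquad D=O(N^{30\gamma}).$$

*With probability $1-o(1)$:*

*(i) if the formula is satisfiable, then $m\ge1$ and $\operatorname{opt}(G,C)\le14m/\sqrt C$;*

*(ii) if it is unsatisfiable, then $\operatorname{opt}(G,C)\ge m/D$.*

We prove Theorem 2 in Sections 3.3–3.6. It implies the main result.

**Theorem 3.** *Assume Hypothesis 1 and let $0<\varepsilon<1$. No polynomial-time algorithm, even a randomized one, approximates I-USNP on simple bipartite graphs within*

$$\frac{\sqrt C}{(\log C)^\varepsilon}$$

*for all sufficiently large $C$. The same is true of the ratio $2^{(\log n)^{1-\varepsilon}}$. Both bounds therefore hold for USNP, and for $k$-EPP with $k=C$.*

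*Proof.* Choose $\gamma$ so small that $30\gamma<\varepsilon(1-29\gamma)$. On the instances of Theorem 2, we have $D=o((\log C)^\varepsilon)$. Also $(\log n)^{1-\varepsilon}=O(N^{1-\varepsilon})=o(\log C)$. For large $h$, either ratio is therefore smaller than $\sqrt C/(14D)$.

Run the reduction, and reject if $m=0$. Otherwise run the approximation algorithm, repeating it a constant number of times if it is randomized. Accept if it finds a solution with fewer than $m/D$ stops. This decides 3SAT with error probability at most $1/3$ in time $2^{O(N^{1-\gamma})}=O(2^{h^{1-\gamma/2}})$, contrary to Hypothesis 1. ∎

**Remark 1.** With $\gamma=1/30$, the same argument excludes the ratio $\sqrt C/(\log C)^{31}$, and hence every ratio $C^{1/2-\varepsilon}$. This needs only the weaker assumption that 3SAT has no randomized $O(2^{h^{0.97}})$-time algorithm.

### 3.3. Masking the formula

We use the nearly linear PCP theorem of Dinur (2007), in the form stated by Manurangsi (2026, Theorem 6).

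> There are constants $\varepsilon_0>0$ and $\Delta$ and a polynomial-time reduction that maps a 3CNF formula with $h$ clauses to a 3CNF formula $\varphi$ with $h'\le h(\log h)^{O(1)}$ clauses, in which each variable occurs in at most $\Delta$ clauses. If the input is satisfiable, so is $\varphi$. Otherwise every assignment violates at least $\varepsilon_0h'$ clauses of $\varphi$.

By taking disjoint copies, we may assume $h'\ge h$. From now on, $\varphi$ is an output of this reduction.

The next lemma replaces $\varphi$ with a system whose solutions have local statistics that can be computed without knowing any solution. For a partial assignment $a$, let $|a|$ be the number of assigned variables.

**Lemma 2.** *From $\varphi$ one can construct in polynomial time a system $\Psi$ of constraints on $N=\Theta(h')$ Boolean variables, with $N\ge h'$. Each constraint involves at most 7 variables, and the variables are partitioned into blocks of bounded size. The following hold for an absolute constant $\beta\in(0,1]$.*

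*(i) If $\varphi$ is unsatisfiable, every assignment violates at least $\beta N$ pairwise variable-disjoint constraints of $\Psi$.*

*(ii) For each partial assignment $a$ that assigns at most 7 variables per block, a number $\pi(a)$ can be computed in time $2^{O(|a|)}N^{O(1)}$, with the following property. If $\varphi$ is satisfiable, there is a nonempty set $\mathcal W$ of solutions of $\Psi$ such that, for every such $a$, the fraction of members of $\mathcal W$ extending $a$ is exactly $\pi(a)$.*

The proof is given in Appendix A.

### 3.4. Construction of the instance

Asymptotic notation refers to $N\to\infty$, and we assume throughout that $N$ is large. Set

$$B=\lceil N^\gamma\rceil,\qquad\alpha=B^{-2},\qquad\lambda=\tfrac12\beta\alpha^7N,\qquad t=\lceil8BN/\lambda\rceil,$$

$$D=8t^2,\qquad r=\lfloor e^{\lambda/(20t)}\rfloor,\qquad C=r^2.$$

Then $\lambda=\Theta(N^{1-14\gamma})$ and $t=\Theta(N^{15\gamma})$, so $C$ and $D$ have the orders stated in Theorem 2. Since $\lambda/t\to\infty$, we also have

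$$(2C)^t\le e^{\lambda/8}\qquad\text{and}\qquad r^{5/2}\le e^{\lambda/8}.\tag{3}$$

A *token* is a triple $(x,b,j)$, where $x$ is a variable of $\Psi$, $b\in\{0,1\}$ is a value, and $j\in\{1,\dots,B\}$ is a color. There are $2BN$ tokens. If a set $u$ contains at most one token of each variable, forgetting the colors gives a partial assignment $\bar u$. We use two kinds of random sets of tokens.

An *origin label* $u$ is drawn independently for each variable $x$. It contains no token of $x$ with probability $(1-\alpha)/(1+(2B-1)\alpha)$. Otherwise it contains exactly one, and each of the $2B$ tokens has probability $\alpha/(1+(2B-1)\alpha)$. The label is *valid* if

- (a) $\bar u$ assigns at most 7 variables in each block;
- (b) $|u|\le2\alpha N$;
- (c) $\bar u$ satisfies every constraint whose variables are all assigned.

A *destination label* $y$ is drawn independently for each pair $(x,b)$. It contains all the tokens $(x,b,j)$ except one, chosen uniformly.

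Let $A$ be any set of tokens. An origin label $u$ *fits* $A$ if it is valid and $u\subseteq A$. A destination label $y$ *fits* $A$ if $A\subseteq y$. Let $P_1(A)$ and $P_2(A)$ be the respective probabilities, and put

$$\omega_1=(1+(2B-1)\alpha)^{-N},\qquad\omega_2=(1-1/B)^N.$$

Both $\omega_1$ and $\omega_2$ are at least $e^{-2N/B}$. For $i\in\{1,2\}$, call $A$ *$i$-thin* if $P_i(A)\le\omega_ie^{-\lambda}$. A *colored solution* is a set $w$ with exactly one token of each variable such that $\bar w$ solves $\Psi$.

**Lemma 3.** *(i) For a colored solution $w$, the probabilities $P_1(w)$ and $P_2(w)$ do not depend on $w$. They satisfy $P_1(w)=\omega_1e^{-o(\lambda)}$ and $P_2(w)=\omega_2$.*

*(ii) If $\varphi$ is unsatisfiable, every set of tokens is 1-thin or 2-thin.*

*Proof.* If $A$ contains $a_x$ tokens of each variable $x$, then

$$\Pr[u\subseteq A]=\omega_1\prod_x\bigl(1+\alpha(a_x-1)\bigr).\tag{4}$$

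Conditional on $u\subseteq A$, the variables remain independent, and each variable with $a_x=1$ is assigned with probability $\alpha$.

(i) The equality $P_2(w)=\omega_2$ is immediate, and (4) gives $\Pr[u\subseteq w]=\omega_1$. Condition on $u\subseteq w$. Then (c) always holds, while (a) and (b) depend only on the set of assigned variables. So $P_1(w)$ does not depend on $w$.

Each block violates (a) with probability $O(\alpha^8)$, independently of the others. Thus (a) holds with probability $e^{-O(\alpha^8N)}=e^{-o(\lambda)}$. Conditioning further on (a) does not increase the expected number of assigned variables in any block. The expectation of $|u|$ is then at most $\alpha N$, and Markov's inequality gives (b) with probability at least $1/2$.

(ii) If $A$ contains $i$ tokens with a given pair $(x,b)$, they all belong to $y$ with probability $1-i/B\le(1-1/B)^i$. Hence $P_2(A)\le(1-1/B)^{|A|}$, and $A$ is 2-thin whenever $|A|\ge N+B\lambda$.

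Suppose now that $|A|<N+B\lambda$, and let $U=\{x:a_x\ne1\}$. For $\xi=-\alpha$ and for all $\xi\ge\alpha$, we have $\ln(1+\xi)\le\xi-\alpha^2/4$. Using $\alpha B\le1$ and $\alpha^7\le\alpha^2/4$, we deduce from (4) that

$$\Pr[u\subseteq A]\le\omega_1\exp\bigl(\alpha(|A|-N)-\alpha^2|U|/4\bigr)\le\omega_1\exp\bigl(\lambda-\alpha^7|U|\bigr).$$

The set $A$ determines a value for each variable outside $U$. Extend these values arbitrarily to $U$. By Lemma 2(i), at least $\beta N-|U|$ pairwise disjoint violated constraints avoid $U$. Conditional on $u\subseteq A$, each of them is completely assigned with probability at least $\alpha^7$, and these events are independent. So (c) has conditional probability at most $\exp(-\alpha^7(\beta N-|U|))$. Multiplying the two bounds gives

$$P_1(A)\le\omega_1\exp(\lambda-\beta\alpha^7N)=\omega_1e^{-\lambda}.\qquad∎$$

We now build the instance in three steps.

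**Step (i).** Choose integers $M_1,M_2$ with $e^{\lambda/2}\le M_i\omega_i\le2e^{\lambda/2}$. Create $M_1$ origins (side 1) and $M_2$ destinations (side 2), with independent random labels of the corresponding kinds. A node fits a set if its label does. Note that $M_1+M_2\le e^{3N/B}$.

**Step (ii).** Join an origin labeled $u$ to a destination labeled $y$ if $u$ is valid and $u\subseteq y$. Call the resulting simple bipartite graph $H$. Give each origin with a valid label $u$, and each edge at that origin, the weight

$$q(u)=\pi(\bar u)\,B^{-|u|}(1-1/B)^{N-|u|}.\tag{5}$$

**Step (iii).** For $0\le i<N^2$, let class $i$ consist of the valid origins with weight in $(2^{-i-1},2^{-i}]$. Choose a class $\mathcal O$ whose incident edges have the largest total weight. Let $E$ be the set of these edges, and output the unweighted graph $G=(V(E),E)$.

By Lemma 2(ii) and conditions (a) and (b), the construction takes time $2^{O(N/B)}=2^{O(N^{1-\gamma})}$.

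### 3.5. Unsatisfiable formulas

**Lemma 4.** *If $\varphi$ is unsatisfiable, then with probability $1-o(1)$, the graph $H$ has no nonempty subgraph with at most $2C$ nodes and minimum degree at least $D$.*

*Proof.* If the probabilities of independent events add up to at most $\mu$, then at least $j$ of them occur with probability at most $\mu^j$. We use this fact to exclude two bad events. Observe that the expected number of nodes of side $i$ fitting a given $i$-thin set is at most $2e^{-\lambda/2}$.

The first bad event is that, for some $i$, some $i$-thin set is fitted by $t$ nodes of side $i$. There are $4^{BN}$ sets of tokens, so its probability is at most

$$2\cdot4^{BN}(2e^{-\lambda/2})^t\le2\cdot4^{BN}e^{-\lambda t/4}\le2(4/e^2)^{BN}=o(1).$$

For a set $T$ of $t$ origins, let $A(T)$ be the union of their labels. For a set $T$ of $t$ destinations, let $A(T)$ be the intersection of their labels. In both cases, if $v$ is a common neighbor of $T$, then $v$ and all nodes of $T$ fit $A(T)$.

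Say that a node set $R$ *traps* a node $v\notin R$ of side $i$ if $v$ fits an $i$-thin set $A(T)$, where $T\subseteq R$ consists of $t$ nodes of the other side. The second bad event is that some $R$ with $1\le|R|\le2C$ traps at least $(t-1)|R|$ nodes.

Fix $R$ and condition on its labels. The other nodes are trapped independently. By (3), the expected number of trapped nodes is at most $|R|^t\cdot4e^{-\lambda/2}\le e^{-\lambda/4}$. Since $\lambda(t-1)/4\ge\lambda t/8\ge BN$, the second bad event has probability at most

$$\sum_{j\ge1}(M_1+M_2)^je^{-\lambda(t-1)j/4}\le\sum_{j\ge1}e^{(3N/B-BN)j}=o(1).$$

Assume that neither bad event occurs. Suppose that a nonempty set $S$ of at most $2C$ nodes spans a subgraph of minimum degree at least $D=8t^2$. Put each node of $S$ into a set $R_0$ independently with probability $1/(2t)$.

Among $D$ fixed neighbors in $S$ of a node $v\in S$, the number lying in $R_0$ has mean $4t$ and variance at most $4t$. By Chebyshev's inequality, it is smaller than $t$ with probability at most $4/(9t)<1/(2t)$. Add to $R_0$ all nodes of $S$ with fewer than $t$ neighbors in $R_0$. The resulting set has expected size at most $|S|/t$. Thus there is a set $R\subseteq S$ with $|R|\le|S|/t$ such that each node of $S\setminus R$ has at least $t$ neighbors in $R$. In particular, $R$ is nonempty.

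Let $v\in S\setminus R$ lie on side $i$, and let $T\subseteq R$ consist of $t$ neighbors of $v$. All nodes of $T$ fit $A(T)$. As the first bad event does not occur, $A(T)$ is not $(3-i)$-thin. By Lemma 3(ii), it is $i$-thin, so $R$ traps $v$. Hence $R$ traps at least $|S|-|R|\ge(t-1)|R|$ nodes, a contradiction. ∎

*Proof of Theorem 2(ii).* A set $F$ of at most $C$ edges spans at most $2C$ nodes. By Lemma 4, we can delete its nodes one at a time, always choosing a node of current degree less than $D$. Therefore $|F|\le D|V(F)|$. Summing over the vehicles of any solution gives $\operatorname{opt}(G,C)\ge m/D$. ∎

### 3.6. Satisfiable formulas

**Lemma 5.** *If $\varphi$ is satisfiable, the following holds with probability $1-o(1)$. The set $E$ is nonempty, and every $F\subseteq E$ of size $f\ge m/r$ contains $C$ edges that span at most $6r\sqrt{m/f}$ nodes.*

*Proof.* For a colored solution $w$, let $L_w$ and $R_w$ be the sets of origins and destinations fitting $w$. Then $L_w\times R_w\subseteq E(H)$.

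By Lemma 3(i), the sizes of $L_w$ and $R_w$ are binomial, with means $Q_1,Q_2\ge e^{\lambda/4}$ that do not depend on $w$. By the Chernoff bound, each size lies between half and twice its mean, except with probability at most $2\exp(-e^{\lambda/4}/8)$. There are at most $(2B)^N$ colored solutions. So, with probability $1-o(1)$, all of them satisfy

$$|L_w|\ge Q_1/2,\qquad Q_2/2\le|R_w|\le2Q_2.\tag{6}$$

Fix labels for which (6) holds.

Now draw a random colored solution $w$ by choosing $\bar w$ uniformly in $\mathcal W$ and choosing all colors independently and uniformly. Consider an edge of $H$ with labels $u\subseteq y$. By Lemma 2(ii), $\Pr[u\subseteq w]=\pi(\bar u)B^{-|u|}$. Given this event and $\bar w$, each of the other $N-|u|$ tokens of $w$ belongs to $y$ independently with probability $1-1/B$. Therefore **the weight (5) of an edge is exactly the probability that it lies in $L_w\times R_w$.**

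By (6), the total weight of $E(H)$ is at least $Q_1Q_2/4$. Since $|\mathcal W|\le2^N$, every nonzero weight is at least $(2B)^{-N}>2^{-N^2}$, so the classes of Step (iii) contain all origins of positive weight. Put $L'_w=L_w\cap\mathcal O$. The total weight $W$ of $E$ then satisfies

$$W=\mathbb E_w\bigl[|L'_w||R_w|\bigr]\ge\frac{Q_1Q_2}{4N^2}.$$

In particular, $E$ is nonempty.

Let $F$ be as in the statement, and put $\theta=f/(4m)\ge1/(4r)$. The weights in $E$ differ by a factor of at most 2, so $F$ has weight at least $2\theta W$. Hence

$$\mathbb E_w\Bigl[\,|F\cap(L'_w\times R_w)|-\theta|L'_w||R_w|\,\Bigr]\ge\theta W.$$

Fix $w$ for which the expression in brackets is at least $\theta W$. Then $F$ has density at least $\theta$ in $L'_w\times R_w$. Moreover $|L'_w||R_w|\ge\theta W$, so

$$|L'_w|\ge\frac{\theta W}{2Q_2}\ge\frac{e^{\lambda/4}}{32rN^2}.$$

Let $\ell=\lceil r/\sqrt\theta\,\rceil$, so that $\ell\le3r\sqrt{m/f}\le3r^{3/2}$. By (3), (6), and $N^2=e^{o(\lambda)}$, both $L'_w$ and $R_w$ have at least $\ell$ nodes. Random $\ell$-subsets of these two sets span on average at least $\theta\ell^2\ge C$ edges of $F$. Some $C$ edges of $F$ therefore span at most $2\ell\le6r\sqrt{m/f}$ nodes. ∎

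*Proof of Theorem 2(i).* While $f\ge m/r$ demands remain unserved, apply Lemma 5 to them and give the resulting $C$ demands to a new vehicle. Divide the stops of this vehicle equally among its demands.

Number the demands from $m$ downward in the order in which they are served. A demand numbered $i$ that is served in this phase has $i\le f$, so its charge is at most

$$\frac{6r\sqrt{m/f}}{r^2}\le\frac6r\sqrt{\frac mi}.$$

Since $\sum_{i=1}^mi^{-1/2}\le2\sqrt m$, these vehicles make at most $12m/r$ stops in total. Fewer than $m/r$ demands remain, and we serve each with its own vehicle. The total cost is at most $14m/r=14m/\sqrt C$. ∎

## 4. Concluding remarks

For fixed capacity, I-USNP is NP-hard as soon as the capacity and the maximum degree both reach 3. For capacity given in the input, and under randomized Almost-ETH, the policy of Proposition 2 has the best possible worst-case ratio up to a factor $(\log C)^{o(1)}$.

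The restrictions of Theorem 1 cannot be imposed in Theorem 3. On planar graphs, a vehicle with $s$ stops meets at most $3s$ classes of parallel demands, so the proof of Proposition 2 gives ratio 12. For fixed $C$, the greedy set cover algorithm approximates I-USNP within $1+\ln C$ in time $m^{O(C)}$.

Two questions remain. Can the reduction of Theorem 2 be derandomized? Is a ratio $o(\sqrt C)$ attainable in polynomial time?

## Appendix A. Proof of Lemma 2

All equations in this appendix are over $\mathbb F_2$. We use the following standard fact. Given a connected graph with a charge $\mu_\nu$ at each node $\nu$, the system $\sum_{e\ni\nu}z_e=\mu_\nu$ in the edge variables is solvable if and only if the charges add up to 0. When it is solvable, the number of solutions does not depend on the charges.

**Construction.** Put $s=12\Delta+8$. For each variable $x$ of $\varphi$, create a block of $s$ *shares* $x_1,\dots,x_s$.

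For each clause $c$, let $f_c$ be the multilinear polynomial in its at most three variables that vanishes exactly when $c$ is satisfied. Substitute $x_1+\dots+x_s$ for each variable $x$ and expand. This writes $f_c$ as a sum of at most $(s+1)^3\le s^4$ monomials. Each monomial has degree at most 3 and contains at most one share of any variable.

Place these monomials at distinct nodes of an $s^2\times s^2$ grid $\Gamma_c$. Let $\mu_\nu$ be the monomial at node $\nu$, or 0 if there is none. Create a block with one variable $z_e$ for each edge of $\Gamma_c$, and impose

$$\sum_{e\ni\nu}z_e=\mu_\nu\qquad\text{for every node }\nu\text{ of }\Gamma_c.\tag{A.1}$$

These constraints form $\Psi$. Each involves at most $4+3=7$ variables. Block sizes are bounded, each variable occurs in a bounded number of constraints, and $h'\le N=O(h')$.

**Proof of (i).** An assignment of $\Psi$ defines an assignment of $\varphi$ by adding the shares of each variable. The sum of the equations (A.1) over $\Gamma_c$ is $0=f_c$. Thus the grid of every violated clause contains a violated constraint, and at least $\varepsilon_0h'$ constraints are violated. Each constraint shares a variable with a bounded number of others. A greedy selection therefore gives at least $\beta N$ disjoint violated constraints, for a suitable constant $\beta$.

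**Proof of (ii).** Suppose that $x^*$ satisfies $\varphi$. Let $\mathcal W$ consist of the solutions of $\Psi$ whose shares add up to $x^*$. For any such choice of shares, the charges in each grid add up to 0. By the fact above, $\mathcal W$ is nonempty, and a uniform member of it can be drawn in two stages. First choose the shares uniformly, subject to their sums. Then choose a uniform solution of (A.1) independently in each grid.

Let $a$ assign at most 7 variables per block. Consider a grid $\Gamma_c$, and let $F$ be the set of its edges assigned by $a$. View the rows and columns of the grid as paths. Call a node *exposed* if both its row and its column contain an edge of $F$. Since $|F|\le7$, at most $3\cdot4=12$ nodes are exposed, and none is exposed if $F$ is empty.

Some row and some column contain no edge of $F$, and every such row meets every such column. Hence all unexposed nodes lie in one component $Y_0$ of $\Gamma_c-F$.

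Fix the shares. By the fact above, values $(z_e)_{e\in F}$ extend to a solution of (A.1) if and only if every component $Y$ of $\Gamma_c-F$ satisfies

$$\sum_{e\in F:\ e\text{ has exactly one end in }Y}z_e=\sum_{\nu\in Y}\mu_\nu.\tag{A.2}$$

The total charge is 0, so the equation for $Y_0$ is the sum of the others. A linear projection of the uniform distribution on an affine space is uniform on its image. Consequently, $(z_e)_{e\in F}$ is uniform among the solutions of the equations (A.2) with $Y\ne Y_0$. This distribution depends only on the monomials at exposed nodes.

Let $T$ be the set of shares that are assigned by $a$ or occur at an exposed node of some grid. Then $|T|=O(|a|)$. Moreover, $T$ contains at most $7+12\Delta<s$ shares of each variable of $\varphi$. The shares in $T$ are therefore independent uniform bits, whatever $x^*$ is.

We can now compute the probability of extending $a$. Enumerate the $2^{|T|}$ assignments of $T$. Record 0 for each one that disagrees with $a$. For each of the others, record the product over all grids of the probability that $(z_e)_{e\in F}$ agrees with $a$, computed from the equations (A.2) with $Y\ne Y_0$. Let $\pi(a)$ be the average of the recorded values.

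This procedure takes time $2^{O(|a|)}N^{O(1)}$ and does not use $x^*$, so it can be run on any $\varphi$. When $\varphi$ is satisfiable, it returns the fraction of $\mathcal W$ that extends $a$. ∎
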